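\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{The Discount Threshold for Approximate Bellman Updates\\ with Submodular Q-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked restless bandits, every Bellman update maximizes a Q-function over sets of $k$ out of $n$ arms. When that function is monotone and submodular, its maximum can be approximated efficiently, and one would like the approximate update to remain a contraction. We determine, up to logarithmic factors, when this is possible. Let $n$ be a sufficiently large polynomial in $k$. For every constant-factor approximation that uses polynomially many value queries, we construct two monotone submodular functions with values in $[0,1]$ that differ by $O(\log n/k)$ everywhere, but whose approximate maxima differ by a constant. Consequently, for any discount factor above order $\log n/k$, value iteration with that approximation can cycle forever on a two-state Markov decision process. In the other direction, we give a polynomial-time randomized hill-climbing algorithm with ratio $1-1/e-\varepsilon$ and Lipschitz constant $\widetilde O(k)$. The largest discount factor at which an efficient constant-factor update can guarantee convergence is therefore $\widetilde\Theta(1/k)$. More generally, the optimal Lipschitz constant at ratio $\alpha<1-1/e-\varepsilon$ is $\widetilde\Theta(1+\alpha k)$.
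\end{abstract}

\section{Introduction}

A public health program that can reach only $k$ of its $n$ participants each week faces a sequential decision problem with exponentially many actions. If participants evolve independently, index policies reduce the choice to a ranking \citep{whittle}. If an intervention also benefits a participant's contacts, the value of treating one person depends on who else is treated, and each Bellman update becomes a combinatorial optimization problem.

Zhang, Sun and Wang \citep{zsw} model this situation as a Networked Restless Multi-Armed Bandit (NRMAB). They observe that a submodular value function yields a submodular Q-function, so hill-climbing performs each update within a factor $1-1/e$. They also state that the resulting operator is a $\gamma$-contraction. This would give the three properties one wants from an update: efficiency, a constant approximation ratio, and convergence.

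However, the contraction statement is false. The nested maxima in its proof compute the exact maximum over action sets, which hill-climbing need not find. For example, let $f$ be the coverage function of $X=\{1,2\}$, $Y=\{2,3\}$, $Z=\{3,4\}$, and let $k=2$. Adding a bonus $\delta>0$ for choosing $X$ makes hill-climbing return $4+\delta$. Adding it for choosing $Y$ makes it return $3+\delta$. The two functions are at distance $\delta$, so the update is discontinuous.

This example looks like a tie-breaking problem that randomization should repair. The exact maximum is $1$-Lipschitz in the supremum norm, and for coverage functions there is a tractable $1$-Lipschitz approximation with ratio $1-1/e$ \citep{dughmi}. Moreover, convergence only requires a Lipschitz constant below $1/\gamma$. We therefore ask how stable an efficient approximation of the submodular maximum can be.

We first show that no algorithm repairs the problem. Every efficient constant-factor approximation changes its answer by $\Omega(k)$ under some perturbation of size $O(\log n)$, although both functions involved are exactly monotone and submodular (Theorem~\ref{thm:lower}). The algorithm may be randomized and may use unlimited computation between queries.

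We then show that this instability is of the right order, by constructing a hill-climbing algorithm with ratio $1-1/e-\varepsilon$ and Lipschitz constant $k\,\mathrm{polylog}\,n$ (Theorem~\ref{thm:upper}). Together, the two results locate the discount factor at which approximate value iteration loses its convergence guarantee (Theorem~\ref{thm:threshold}). Above the threshold, the iteration can have periodic orbits or several fixed points.

\section{Related Works}

\paragraph{Networked bandits}
The NRMAB model \citep{zsw} combines restless bandits \citep{whittle} with independent cascades \citep{kkt}, and its updates use the greedy guarantee of \citet{nwf}. We keep its hypothesis of a submodular Q-function and allow any action-selection algorithm.

\paragraph{Generalized Bellman operators}
Value iteration converges when the maximum is replaced by any nonexpansive function \citep{ls}. \citet{al} showed on a small example that Boltzmann softmax, which is not nonexpansive, can produce several fixed points, and they proposed a nonexpansive substitute. For submodular action sets, we show that no efficient substitute has a constant ratio.

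\paragraph{Optimization over a fixed range}
Maximizing expected value over a fixed family of distributions is nonexpansive. \citet{dughmi} obtained ratio $1-1/e$ in this way for coverage functions. The closest earlier lower bound is due to \citet{dv}. For general submodular functions, such algorithms, and truthful-in-expectation mechanisms, have ratio $n^{-\Omega(1)}$ in the value oracle model. We borrow their idea of amplifying a symmetry gap \citep{vondrak} along nested hidden sets. Their proof discards the previous level at each step, which is possible because lowering a function cannot raise its maximum over a range. A rule with Lipschitz constant $2$ has no such property. Our construction hides the previous level again instead of discarding it, and applies to Lipschitz constants almost as large as $k$.

\paragraph{Noise and stability}
Adversarial errors make submodular maximization hard \citep{hs}, but the hard instances there are not submodular. All of ours are, and greedy achieves $1-1/e$ on each. The private greedy algorithm of \citet{mbkk} is stable under perturbations in the supremum norm, with an analysis that loses a factor $\widetilde O(k^{3/2})$. Our algorithm uses exponential weights as theirs does, together with decreasing thresholds \citep{bv} and batch selection \citep{bs,cq}. A self-consistent choice of weights brings the loss down to $\widetilde O(k)$. \citet{fzt} prove a query barrier for a different notion of stability, the number of changes to a solution as elements arrive.

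\section{Problem Setting}

\subsection{Submodular Q-Functions}

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$ whose actions are sets $A\subseteq[n]$ with $|A|\le k$. As in an NRMAB, rewards and transitions are defined for every $A\subseteq[n]$. Put
\[
Q_V(s,A)=R(s,A)+\gamma\sum\nolimits_{s'}P(s'\mid s,A)\,V(s').
\]
In an NRMAB, a state is the set of active arms and the reward is their total weight. Each arm makes an independent transition that depends on its state and action, and a cascade on a graph follows.

Let $\F$ be the class of monotone submodular functions $f:2^{[n]}\to\mathbb R$. We do not require $f(\varnothing)=0$. Call $V$ \emph{admissible} if $Q_V(s,\cdot)\in\F$ for every $s$. Write
\[
f(i\mid S)=f(S\cup\{i\})-f(S),\qquad \OPT(f)=\max_{|S|\le k}f(S),\qquad \Gamma(f)=\OPT(f)-f(\varnothing).
\]
Value queries and the norm $\|\cdot\|_\infty$ range over all subsets of $[n]$.

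\subsection{Approximate Bellman Operators}

\begin{definition}[Update rule]
An update rule is a map $\Phi:\F\to\mathbb R$.
\begin{itemize}
\item It is \emph{$\alpha$-approximate} if $f(\varnothing)+\alpha\Gamma(f)\le\Phi(f)\le\OPT(f)$ for all $f\in\F$.
\item It is a \emph{$q$-query} rule if some randomized algorithm, making at most $q$ value queries to any $f\in\F$, returns a number within $\Gamma(f)/n$ of $\Phi(f)$ with probability at least $2/3$. It is \emph{efficient} if $q=n^{O(1)}$.
\item $\Lip(\Phi)$ is the least $L\le\infty$ such that $|\Phi(f)-\Phi(g)|\le L\|f-g\|_\infty$ for all $f,g\in\F$.
\end{itemize}
For admissible $V$, the associated Bellman operator is $(B_\Phi V)(s)=\Phi(Q_V(s,\cdot))$.
\end{definition}

Any algorithm that selects a feasible set $S$ with polynomially many queries defines an efficient rule $\Phi(f)=\E f(S)$, which is evaluated by averaging $O(n^2)$ runs. Hill-climbing is one example. An $\alpha$-approximate rule returns the value of a constant function exactly, so $\Lip(\Phi)\ge1$.

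\section{Methodology}

\subsection{Instability of Every Efficient Rule}

\begin{theorem}[Instability]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\Phi$ be an $\alpha$-approximate $q$-query rule, and suppose that
\[
\rho:=C\max\bigl\{\ln(2qk),\;k\,(k/n)^{1/45}\bigr\}\le \alpha k/20 .
\]
Then there are $f,g\in\F$ with values in $[0,k]$ such that
\[
\|f-g\|_\infty\le3\rho\qquad\text{and}\qquad \Phi(f)-\Phi(g)\ge\frac{\alpha k}{30\ln(6/\alpha)} .
\]
\end{theorem}

For efficient rules and constant $\alpha$, this gives $\Lip(\Phi)=\Omega(k/\log n)$ when $n\ge k^{46}$. It gives $\Lip(\Phi)=k^{\Omega(1)}$ already when $n=k^{1+c}$ for any fixed $c>0$.

\begin{proof}[Proof sketch] (Full proof in Appendix~\ref{app:lower}.)
Place the arms on the rungs of a ladder. Each rung has a tenth as many arms as the one below, and its arms are $7/6$ times as heavy. Let $u$ and $v$ be the weights that a set collects from even and odd rungs. The value of the set is the square root of a smoothed maximum of $7u+6v$ and $6u+7v$.

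Add a small bias to $u$. On all sets the algorithm can find, the form $7u+6v$ then applies. Under this form, an arm on an odd rung looks exactly like the more numerous arms one rung below, so all odd rungs are hidden. Moving the bias to $v$ changes the function very little. Yet it exposes all odd rungs and hides all even rungs above the bottom.

We can therefore add a hidden top rung without changing the algorithm's answer, move the bias, and repeat. Each repetition multiplies the optimum by a constant. The answer must keep up, and it can change only when the bias moves.
\end{proof}

\subsection{Stable Hill-Climbing}

\paragraph{Intuition}
Suppose that arms are sampled at rates exponential in their marginal values, with inverse temperature $\beta$. A perturbation of size $\delta$ can change every log-rate by about $\beta\delta$, and hence the law of $k$ samples by about $\sqrt k\,\beta\delta$. The factor $\sqrt k$ disappears if marginals are measured against a random set drawn at those same rates, because Bessel's inequality then bounds all their changes together. This makes the rates the solution of a fixed-point equation. Averaging the objective over the recent history of the algorithm makes that equation contractive.

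For $x\in\mathbb R_+^n$, let $Z(x)$ be the set of $i$ with $Z_i>0$, where the $Z_i\sim\mathrm{Poisson}(x_i)$ are independent. Put $|x|=\sum_ix_i$ and
\[
D_i\varphi(x)=\E\,\varphi(i\mid Z(x)),\qquad \overline D_i\varphi(x)=\int_0^1D_i\varphi(tx)\,dt .
\]
Fix $\varepsilon\in(0,1/10)$ and a sufficiently large absolute constant $c_0$. Set
\[
b=\lceil c_0\varepsilon^{-1}\ln(n/\varepsilon)\rceil,\qquad J=b^4,\qquad T=b^6,\qquad m=k/b^8 .
\]

\begin{algorithm}[H]
\caption{Stable Hill-Climbing}\label{alg}
\begin{algorithmic}[1]
\STATE $\sigma\gets\max_if(i\mid\varnothing)$. If $\sigma=0$, return $\varnothing$.
\STATE Draw $U$ uniformly from $[0,1]$. Set $\beta_1\gets e^{-\lceil\ln\sigma+U\rceil}$, $\varphi_1\gets f$, $S\gets\varnothing$.
\FOR{phase $p=1$ \TO $T$}
\STATE $\lambda_{p,i}\gets\exp(\beta_pD_i\varphi_p(0)-b)$ for all $i$, and $x^{(0)}\gets\lambda_p$.
\STATE $x^{(l+1)}_i\gets\exp(\beta_p\overline D_i\varphi_p(x^{(l)})-b)$ for all $i$ and $l=0,\dots,b-1$. Set $x_p\gets x^{(b)}$.
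\FOR{round $j=1$ \TO $J$}
\STATE $S_{p,j}\gets S$. Run independent Poisson clocks of rates $10x_{p,i}$ for one unit of time.
\STATE When clock $i$ rings, add $i$ to $S$. Return $S$ after the $k$th ring of the whole run.
\ENDFOR
\STATE $\varphi_{p+1}(\cdot)\gets\frac1J\sum_{j=1}^Jf(S_{p,j}\cup\cdot)$.
\STATE With probability $1-\ln(|\lambda_p|/m)$, clipped to $[0,1]$, \emph{raise}: $\beta_{p+1}\gets(1+1/b)\beta_p$. Otherwise $\beta_{p+1}\gets\beta_p$. Return $S$ at the $b^2$th raise.
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stability]\label{thm:upper}
Let $\Phi_\varepsilon(f)=\E f(S)$, where $S$ is the output of Algorithm~\ref{alg}. Then $\Phi_\varepsilon$ is $(1-1/e-4\varepsilon)$-approximate, it can be evaluated to within $\Gamma(f)/n$ in randomized time $\mathrm{poly}(n,1/\varepsilon)$, and
\[
\Lip(\Phi_\varepsilon)=O\bigl(k\,\varepsilon^{-9}\log^9(n/\varepsilon)\bigr).
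\]
\end{theorem}

\begin{proof}[Proof sketch] (Full proof in Appendix~\ref{app:upper}.)
With high probability, line 5 is a contraction in every phase. A perturbation of size $\delta$ then changes the law of phase $p$ by $\widetilde O(\beta_p\delta)$. From that phase on, all marginals are $\widetilde O(1/\beta_p)$, so only $\widetilde O(k/\beta_p)$ value is at stake. Each of the $T$ phases thus contributes $\widetilde O(k\delta)$. The ratio holds because almost every sampled arm has an almost maximal marginal.
\end{proof}

\subsection{The Convergence Threshold}

Value iteration with step size $\eta\in(0,1]$ is $V_{t+1}=(1-\eta)V_t+\eta B_\Phi V_t$. Ordinary value iteration has $\eta=1$.

\begin{theorem}[Discount threshold]\label{thm:threshold}
Fix $\alpha\in(0,1-1/e)$ and let $n\ge k^{46}$. For every efficient $\alpha$-approximate rule $\Phi$ there is $\gamma_0=O(\log n/k)$ such that the following hold whenever $\gamma>\gamma_0$.
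\begin{enumerate}
\item[(a)] On an NRMAB without edges, there are monotone submodular, admissible $V\ne W$ with
$\|B_\Phi V-B_\Phi W\|_\infty\ge(\gamma/\gamma_0)\|V-W\|_\infty$.
\item[(b)] On some two-state MDP with rewards in $[-k,k]$, the operator $B_\Phi$ has two admissible fixed points at distance $\Omega(k)$.
\item[(c)] For every $\eta\in[\gamma_0/\gamma,1]$, there is a two-state MDP with rewards in $[-k,k]$ on which value iteration has an admissible orbit of period two and amplitude $\Omega(\eta k)$.
\end{enumerate}
Conversely, there are an efficient $\alpha$-approximate rule and $\gamma_1=\Omega(1/(k\log^9n))$ such that, on every MDP with $\gamma\le\gamma_1$, all admissible orbits converge geometrically to a common limit.
\end{theorem}

\begin{proof}[Proof sketch] (Full proof in Appendix~\ref{app:threshold}.)
Take $f,g$ from Theorem~\ref{thm:lower}. Put their average into the reward and their difference into the transition probabilities. The gap between $\Phi(f)$ and $\Phi(g)$ is large enough to recreate the difference between $f$ and $g$ at the next update, even after discounting. The converse follows from Theorem~\ref{thm:upper}.
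\end{proof}

\section{Results \& Discussion}

\subsection{Trade-Off Between Ratio and Stability}

Let $n\ge k^{46}$, fix $\varepsilon>0$, and let $\alpha\le1-1/e-\varepsilon$ be arbitrary. Every efficient $\alpha$-approximate rule has
\[
\Lip(\Phi)=\Omega\Bigl(1+\frac{\alpha k}{\log n\,\log(2/\alpha)}\Bigr).
\]
This is Theorem~\ref{thm:lower} if $\rho\le\alpha k/20$, and it follows from $\Lip(\Phi)\ge1$ otherwise. Running Algorithm~\ref{alg} with probability $\Theta(\alpha)$, and otherwise selecting nothing, gives ratio $\alpha$ with Lipschitz constant $1+O(\alpha k\log^9n)$. The optimal constant is thus $\widetilde\Theta(1+\alpha k)$.

In particular, for any fixed discount factor, an efficient rule that contracts on every MDP has ratio $\widetilde O(1/k)$. Choosing the single best arm is $1$-Lipschitz and already has ratio $1/k$.

\subsection{Scope}

The lower bound concerns rules that access a general monotone submodular Q-function through value queries. Part (a) of Theorem~\ref{thm:threshold} takes place inside the NRMAB model. It shows that no efficient constant-factor replacement for hill-climbing restores Theorem~2 of \citep{zsw}. The MDPs in parts (b) and (c) are not NRMABs, and the orbits start from chosen initial values. Our results do not exclude convergent methods that use the cascade structure or keep memory across updates. Nor do they contradict the experiments in \citep{zsw}.

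\section{Conclusion \& Future Work}

Submodularity makes a single Bellman update easy to approximate. We showed that every efficient constant-factor approximation amplifies some perturbations by a factor of nearly $k$, and that this factor is attainable. Submodularity alone therefore guarantees convergence only for discount factors of order $1/k$, up to logarithms.

We did not optimize the exponents $45$ and $9$. Two questions remain open: the optimal Lipschitz constant when $n/k$ is a small power of $k$, and the corresponding lower bound for explicitly represented functions under a complexity assumption.

\newpage
\appendix
\section{Technical Appendices and Supplementary Material}

\subsection{Full Instability Proof}\label{app:lower}

\paragraph{The smoothed maximum.}
For $u,v\ge0$, put $z=u+v$ and $\theta=(u-v)/z$. Define $\ell(0,0)=0$ and
\[
\ell(u,v)=\frac z2\bigl(13+H(\theta)\bigr),\qquad
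H(\theta)=\begin{cases}|\theta|,&|\theta|\ge1/2,\\ \theta^2+1/4,&|\theta|\le1/2.\end{cases}
\]
The function $\ell$ is symmetric and is $C^1$ away from the origin. Since $H(\theta)\ge\theta$,
\begin{equation}\label{eq:cone}
\ell(u,v)\ge7u+6v,\qquad\text{with equality if }u\ge3v .
\end{equation}

\begin{lemma}\label{lem:kernel}
Both partial derivatives of $\ell$ lie in $[6,7]$. Both partial derivatives of $\sqrt\ell$ are nonincreasing in each variable.
\end{lemma}

\begin{proof}
Where $|\theta|\ge1/2$, the function $\ell$ is linear with coefficients $6$ and $7$, and the claims are clear. Where $|\theta|\le1/2$,
\[
\ell_u=\tfrac{53}8+\theta-\tfrac12\theta^2\in[6,7],\qquad \ell_{uu}=\frac{(1-\theta)^2}{z}\le\frac9{4z},\qquad \ell_{uv}=-\frac{1-\theta^2}{z}\le0 .
\]
As $\ell\le7z$, we have $2\ell\ell_{uu}\le63/2<36\le\ell_u^2$, so $(\sqrt\ell)_{uu}\le0$. Also $2\ell\ell_{uv}\le0\le\ell_u\ell_v$, so $(\sqrt\ell)_{uv}\le0$. Symmetry and continuity of the gradient finish the proof.
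\end{proof}

\paragraph{Capping.}
For nonnegative $G\in\F$, define
\[
\widehat G(S)=\min\Bigl\{k,\ \frac\rho k|S|+\min_{X\subseteq S}\bigl[G(X)+|S\setminus X|\bigr]\Bigr\}.
\]
The inner minimum is a standard convolution \citep{lovasz}. It is monotone in $S$, because letting $X$ range over all subsets of $[n]$ does not change it. It is submodular, because minimizers $X,X'$ for $S,S'$ give candidates $X\cup X'$ and $X\cap X'$ for $S\cup S'$ and $S\cap S'$ of no larger total cost. Adding $\rho|S|/k$ and truncating at $k$ preserve both properties. Thus $\widehat G\in\F$ has values in $[0,k]$, and $\|\widehat G-\widehat{G'}\|_\infty\le\|G-G'\|_\infty$.

\paragraph{The ladder.}
For integers $j\ge-1$, let
\[
w_j=\frac{\rho^3}{45k^2}\Bigl(\frac76\Bigr)^j ,
\]
and let $N\ge1$ be the least index with $w_N\ge k/6$. Then $(7/6)^N\le9(k/\rho)^3$, so $N=O(\log k)$. Since $(7/6)^{15}>10$, taking $C\ge3$ gives
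\begin{equation}\label{eq:room}
2k\cdot10^N\le 2k\cdot9^{15}(k/\rho)^{45}\le n .
\end{equation}

Give each arm an independent depth $d_i\in\{0,1,\dots\}$ with $\Pr(d_i\ge j)=10^{-j}$. For $0\le t\le N$ and an integer $a$, read modulo $2$, put
\[
W_{t,a}(X)=\sum_{\substack{i\in X\\ \min(d_i,t)\equiv a}}w_{\min(d_i,t)},\qquad
G_{t,a}(X)=\sqrt{\ell\bigl(\rho^2+W_{t,a}(X),\,W_{t,a+1}(X)\bigr)},\qquad f_{t,a}=\widehat{G_{t,a}} .
\]
By Lemma~\ref{lem:kernel}, $G_{t,a}\in\F$, and so $f_{t,a}\in\F$. By symmetry of $\ell$, both $G_{t,0}$ and $G_{t,1}$ lie between $\sqrt{\ell(W_{t,0},W_{t,1})}$ and that quantity plus $\sqrt7\rho$. Hence
\begin{equation}\label{eq:close}
\|f_{t,0}-f_{t,1}\|_\infty\le3\rho .
\end{equation}

\begin{lemma}[A new rung is invisible]\label{lem:hide}
For each $0\le t<N$, with probability at least $1-3qe^{-\rho/23}$ over the depths,
\[
|\Phi(f_{t,t})-\Phi(f_{t+1,t})|\le4k/n .
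\]
\end{lemma}

\begin{proof}
The \emph{type} $j_i\ge-1$ of arm $i$ is the largest integer $j\le\min(d_i,t)$ with $j\equiv t\pmod 2$. Call $i$ \emph{hidden} if $d_i>j_i$. Condition on all the types. Arms of type $-1$ are always hidden. The others are hidden independently, with probability $1/11$ if $j_i<t$ and $1/10$ if $j_i=t$.

Define
\[
Y(X)=\rho^2+\sum\nolimits_{i\in X}w_{j_i},\qquad G_*(X)=\sqrt{7Y(X)},\qquad f_*=\widehat{G_*}\in\F .
\]
These functions depend only on the types. Let $K(X)$ be the sum of $w_{j_i}$ over the hidden arms in $X$.

Let $G$ be either $G_{t,t}$ or $G_{t+1,t}$, and let $(u,v)$ be the arguments of $\ell$ in $G(X)$. Each arm of $X$ adds either $w_{j_i}$ to $u$ or $\frac76w_{j_i}$ to $v$, and only hidden arms do the latter. Therefore $7u+6v=7Y(X)$ and $u-3v\ge Y(X)-\frac92K(X)$. By \eqref{eq:cone},
\begin{equation}\label{eq:agree}
G(X)\ge G_*(X),\qquad\text{with equality if }K(X)\le\tfrac29Y(X).
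\end{equation}

We claim that for any fixed $S$, both choices of $G$ satisfy $\widehat G(S)=f_*(S)$ except with probability $e^{-\rho/23}$. If $|S|\ge k^2/\rho$, all three values equal $k$. Otherwise let $X\subseteq S$ minimize $G_*(X)+|S\setminus X|$, with ties broken in a fixed way. The set $X$ is determined by $S$ and the types. By \eqref{eq:agree}, it suffices to show that $K(X)\le\frac29Y(X)$.

Arms of type $-1$ contribute at most $(k^2/\rho)w_0=\rho^2/45\le Y(X)/45$ to $K(X)$. The remaining contribution is a sum of independent terms with mean at most $\mu:=Y(X)/10=G_*(X)^2/70$. For $i\in X$, minimality and concavity of the square root give
\[
1\ge G_*(X)-G_*(X\setminus\{i\})\ge\frac{7w_{j_i}}{2G_*(X)} .
\]
So each term is at most $\frac27G_*(X)$. By the Chernoff bound, the sum exceeds $2\mu$ with probability at most
\[
\exp\Bigl(-\frac{\mu}{3\cdot\frac27G_*(X)}\Bigr)=e^{-G_*(X)/60}\le e^{-\rho/23},
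\]
where we used $G_*(X)\ge\sqrt7\rho$. As $\frac15+\frac1{45}=\frac29$, the claim follows.

Run the evaluation algorithm of $\Phi$ on $f_*$. Given the types, its queries are independent of which arms are hidden. Let $E$ be the event that it queries a set where $f_{t,t}$ or $f_{t+1,t}$ differs from $f_*$. Over the depths and the coins, $\Pr(E)\le qe^{-\rho/23}$. By Markov's inequality, outside a set of depths of probability $3qe^{-\rho/23}$, the probability of $E$ over the coins is less than $1/3$.

Fix such depths and either choice of $G$. Some outcome of the coins avoids $E$ and makes the algorithm accurate on both $f_*$ and $\widehat G$. The two runs then give the same answer, so $|\Phi(\widehat G)-\Phi(f_*)|\le2k/n$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $C$ we have $3Nqe^{-\rho/23}\le1/4$. By \eqref{eq:room}, the number of arms of depth at least $N$ is binomial with mean at least $2k$. Since $k\ge20$, it is below $k$ with probability at most $e^{-k/4}<1/4$. Fix depths for which the conclusion of Lemma~\ref{lem:hide} holds for all $t<N$, and for which some set $O$ of $k$ arms has all depths at least $N$.

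For $X\subseteq O$ we have $G_{N,N}(X)\ge\sqrt{6w_N|X|}\ge\sqrt{k|X|}\ge|X|$. Hence $f_{N,N}(O)=k$. As $f_{N,N}(\varnothing)\ge0$, it follows that $\Phi(f_{N,N})\ge\alpha k$.

Taking $X=S$ in the inner minimum gives $\OPT(f_{t,t})\le4\rho+\sqrt{7kw_t}$. Let $t_0$ be the largest index with $\sqrt{7kw_{t_0}}\le\alpha k/5$. We have $t_0\ge0$ because $\sqrt{7kw_0}\le\rho$, and $t_0<N$ because $w_N\ge k/6$. Then $\Phi(f_{t_0,t_0})\le2\alpha k/5$. Moreover, $w_{t_0+1}>\alpha^2k/175$ and $w_{N-1}<k/6$ imply $(7/6)^{N-t_0-2}\le(6/\alpha)^2$. So
\[
N-t_0\le2+13\ln(6/\alpha)\le15\ln(6/\alpha).
\]

Along the sequence
\[
f_{t_0,t_0},\ f_{t_0+1,t_0},\ f_{t_0+1,t_0+1},\ f_{t_0+2,t_0+1},\ \dots,\ f_{N,N},
\]
the value of $\Phi$ rises by at least $3\alpha k/5$. The steps that add a rung contribute at most $4Nk/n\le2N10^{-N}\le1\le\alpha k/10$. The other $N-t_0$ steps contribute at least $\alpha k/2$, so one of them contributes at least $\alpha k/(30\ln(6/\alpha))$. Its endpoints satisfy \eqref{eq:close}.
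\end{proof}

\subsection{Full Stability Proof}\label{app:upper}

All numerical comparisons involving $b$ below hold once $c_0$ is large enough. Write $\tau_p=b/\beta_p$.

\paragraph{Poisson identities.}
For any set function $\varphi$, differentiating the Poisson probabilities gives
\[
D_i\varphi(x)=\partial_i\,\E\varphi(Z(x)),\qquad x_iD_i\varphi(x)=\E\bigl[(Z_i-x_i)\,\varphi(Z(x))\bigr].
\]
The variables $(Z_i-x_i)/\sqrt{x_i}$ are orthonormal, so Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\sum\nolimits_ix_i\,D_i\varphi(x)^2\le\|\varphi\|_\infty^2 .
\end{equation}
If $\varphi\in\F$, then $D_i\varphi$ is nonnegative and nonincreasing in every coordinate. The matrix $M_{ij}(x)=-\partial_j\overline D_i\varphi(x)$ is then symmetric with nonnegative entries, and
\begin{equation}\label{eq:rows}
\sum\nolimits_jM_{ij}(x)\,x_j=-\int_0^1t\,\frac{d}{dt}D_i\varphi(tx)\,dt\le D_i\varphi(0)-D_i\varphi(x).
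\end{equation}

\begin{lemma}[Invariants]\label{lem:inv}
In every phase, $|\lambda_p|\le e^3m\le n$ and $D_i\varphi_p(0)\le(1+\varepsilon)\tau_p$. From the start of phase $p$ onward, $f(i\mid S)\le D_i\varphi_p(0)$. Coordinatewise, $\lambda_{p+1}\le\lambda_p$ without a raise and $\lambda_{p+1}\le e^2\lambda_p$ with one.
\end{lemma}

\begin{proof}
The set $S$ only grows. Submodularity therefore gives the claim about $f(i\mid S)$, and also $D_i\varphi_{p+1}(0)\le D_i\varphi_p(0)$. Since $e^{-2}\le\beta_1\sigma\le1$, we have $|\lambda_1|\le ne^{1-b}\le m$. If $|\lambda_p|\le e^3m$, then $\beta_pD_i\varphi_p(0)\le b+\ln n\le(1+\varepsilon)b$, so a raise adds at most $2$ to any exponent. A raise occurs only if $|\lambda_p|<em$, which completes the induction.
\end{proof}

Call phase $p$ \emph{calm} if
\[
\beta_p\bigl[D_i\varphi_p(0)-D_i\varphi_p(\lambda_p)\bigr]\le1/4\qquad\text{for all }i .
\]
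The iterates in line 5 always satisfy $x^{(l)}\le\lambda_p$. In a calm phase they also satisfy $x^{(l)}\ge e^{-1/4}\lambda_p$.

\begin{lemma}\label{lem:calm}
With probability at least $1-e^{-2b^2}$, every phase that is started is calm.
\end{lemma}

\begin{proof}
For $p=1$, the left side of the condition is at most $\beta_1\sigma\Pr(Z(\lambda_1)\ne\varnothing)\le ne^{1-b}\le1/4$.

Condition on a history in which phase $p$ starts and is calm. Then $\lambda_{p+1}\le e^{9/4}x_p\le10x_p$. For the analysis, let the phase run to completion even after the $k$th ring. Fix $i$. Let $X_j$ be the decrease of $f(i\mid S)$ during round $j$, and let $\mu_j$ be its conditional mean at the start of that round. By the definition of $\varphi_{p+1}$,
\[
D_i\varphi_{p+1}(0)-D_i\varphi_{p+1}(\lambda_{p+1})\le D_i\varphi_{p+1}(0)-D_i\varphi_{p+1}(10x_p)=\frac1J\sum\nolimits_j\mu_j .
\]
The $X_j$ are nonnegative and sum to at most $2\tau_p$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the exponentials of the partial sums of $\mu_j/(4\tau_p)-X_j/(2\tau_p)$ form a supermartingale. Hence $\E\exp\bigl(\sum_j\mu_j/(4\tau_p)\bigr)\le e$.

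As $\beta_{p+1}\le2b/\tau_p$, calmness can fail at $i$ only if $\sum_j\mu_j>J\tau_p/(8b)$. This has probability at most $e^{1-b^3/32}$. A union bound over the $nT$ pairs $(i,p)$ finishes the proof.
\end{proof}

\paragraph{Approximation ratio.}
Let $\Delta=\OPT(f)-f(S)$. In phase $p$, Lemma~\ref{lem:inv} and submodularity give $\Delta\le(1+\varepsilon)k\tau_p$. Call a ring of clock $i$ \emph{weak} if $f(i\mid S)<(1-\varepsilon)\tau_p$ just before it. Every other ring multiplies $\Delta$ by at most $1-(1-2\varepsilon)/k$. Let $N_w$ be the number of weak rings.

Let $I_p$ be the set of arms whose marginal is below $(1-\varepsilon)\tau_p$ when phase $p$ ends or is interrupted. Marginals only decrease, so the rate of weak rings is at most $10\sum_{i\in I_p}\lambda_{p,i}$ throughout the phase. Hence
\[
\E N_w\le10J\;\E\sum\nolimits_p\sum\nolimits_{i\in I_p}\lambda_{p,i}.
\]
Split the phases into at most $b^2$ blocks on which $\beta_p$ is constant. If $p$ and $p+2$ lie in one block, then $\lambda_{p+2}\le\lambda_p$, and $\lambda_{p+2,i}\le e^{-\varepsilon b}$ for $i\in I_p$. Thus
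\[
\sum\nolimits_{i\in I_p}\lambda_{p,i}\le|\lambda_p|-|\lambda_{p+2}|+ne^{-\varepsilon b}.
\]
Within a block, the differences telescope to at most $2e^3m$, and the last two phases add at most $2e^3m$. Since $Tne^{-\varepsilon b}\le m$, we obtain $\E N_w\le820Jb^2m\le\varepsilon k$.

The algorithm can stop in three ways.
\begin{enumerate}
\item After $k$ rings, $\Delta\le\Gamma(f)\,e^{-(1-2\varepsilon)(1-N_w/k)}\le(1/e+2\varepsilon+N_w/k)\,\Gamma(f)$.
\item At the $b^2$th raise, $\beta_p\ge2^{b-1}e^{-2}/\sigma$, so $\Delta\le2k\tau_p\le\varepsilon\sigma\le\varepsilon\Gamma(f)$.
\item Otherwise, at least $T-b^2$ complete phases had no raise, and so had $|\lambda_p|>m$. If all were calm, the total integrated clock rate is at least $(T-b^2)\cdot10Je^{-1/4}m\ge kb^2$. The expected integrated rate equals the expected number of rings, which is at most $k$. By Markov's inequality and Lemma~\ref{lem:calm}, this case has probability at most $b^{-2}+e^{-2b^2}\le\varepsilon$.
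\end{enumerate}
Therefore $\E\Delta\le(1/e+4\varepsilon)\Gamma(f)$.

\paragraph{Lipschitz constant.}
Let $f,g\in\F$, $h=g-f$ and $\delta=\|h\|_\infty$. If one of $f,g$ is constant, then $|\Phi_\varepsilon(f)-\Phi_\varepsilon(g)|\le\delta$. Otherwise $f_u=f+uh$ lies in $\F$ for $u\in[0,1]$, and $\sigma(f_u)$ is bounded away from zero.

Record a run by $\beta_1$, the arms that ring in each round in their order, and the raises. There are finitely many records, and the conditional probability of each step given the earlier record is Lipschitz in $u$. It therefore suffices to bound $\frac d{du}\Phi_\varepsilon(f_u)$ almost everywhere.

Fix $u$ and a record of positive probability up to the start of phase $p$, and drop the index $p$. The record fixes $\beta$ and the sets that define $\varphi$. The derivative $\dot\varphi$ in $u$ is an average of functions $h(S'\cup\cdot)$, so $\|\dot\varphi\|_\infty\le\delta$. Put $y^{(l)}=\frac d{du}\ln x^{(l)}$ and $\|y\|_\lambda^2=\sum_i\lambda_iy_i^2$. Then $\|y^{(0)}\|_\infty\le2\beta\delta$ and
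\begin{equation}\label{eq:rec}
y^{(l+1)}_i=\beta\,\overline D_i\dot\varphi(x^{(l)})-\beta\sum\nolimits_jM_{ij}(x^{(l)})\,x^{(l)}_j\,y^{(l)}_j .
\end{equation}

Suppose that the phase is calm. By \eqref{eq:bessel} at the points $tx^{(l)}$, the first term has $\lambda$-norm at most
\[
\beta e^{1/8}\delta\int_0^1t^{-1/2}\,dt\le3\beta\delta .
\]
The matrix $(\beta M_{ij}\lambda_j)$ is self-adjoint for $\|\cdot\|_\lambda$ and has nonnegative entries. By \eqref{eq:rows}, its row sums are at most $e^{1/4}/4<1/2$, so its norm is at most $1/2$. As $x^{(l)}\le\lambda$, we get $\|y^{(l+1)}\|_\lambda\le3\beta\delta+\frac12\|y^{(l)}\|_\lambda$. Hence
\[
\|y^{(b)}\|_\lambda\le6\beta\delta+2^{1-b}\sqrt n\,\beta\delta\le7\beta\delta .
\]
In any phase, calm or not, \eqref{eq:rows}, \eqref{eq:rec} and Lemma~\ref{lem:inv} give $\|y^{(l+1)}\|_\infty\le2\beta\delta+2b\|y^{(l)}\|_\infty$. So $\|y^{(b)}\|_\lambda\le e^{b^2}\beta\delta$ always holds.

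Let $N_i$ count the rings of clock $i$ in an uninterrupted phase. The derivative of the log-likelihood of the clocks is $\sum_i(N_i-10Jx_i)y^{(b)}_i$, whose $L^2$ norm is at most $\sqrt{10J}\,\|y^{(b)}\|_\lambda$. The raise probability has derivative at most $2\beta\delta$ in absolute value. The record of the phase is a function of the clocks and this coin. The derivative of its conditional law therefore has $\ell_1$ norm $O(b^2\beta\delta)$ in a calm phase, and $O(b^2e^{b^2}\beta\delta)$ otherwise.

That derivative has total mass zero. By Lemma~\ref{lem:inv}, every possible continuation ends with a value in $[f_u(S),f_u(S)+2kb/\beta]$, where $S$ is the set at the start of the phase. By Lemma~\ref{lem:calm}, the term of phase $p$ in the product rule is therefore at most
\[
O(kb^3\delta)\bigl(1+e^{b^2}e^{-2b^2}\bigr)=O(kb^3\delta).
\]
Two other terms remain. The law of $\beta_1$ has a derivative of $\ell_1$ norm at most $4\delta/\sigma$, and all final values lie in an interval of length $k\sigma$, so this term is $O(k\delta)$. Differentiating the payoff $f_u(S)$ itself contributes at most $\delta$. Summing over the $T=b^6$ phases gives $\Lip(\Phi_\varepsilon)=O(kb^9)$.

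\paragraph{Evaluation.}
The vectors $\lambda_p$ are computed directly from value queries. Each $\beta_p\overline D_i\varphi_p(x)$ is the mean of a variable that can be sampled with two queries. By Lemma~\ref{lem:inv}, applied to the preceding phase if $p>1$, that variable lies in $[0,4b]$. With $\mathrm{poly}(n,b,1/\zeta)$ samples, all these means are estimated within $\zeta$ except with probability $\zeta$. Clip each computed iterate to the box $[e^{-1/4}\lambda_p,\lambda_p]$.

In a calm phase, \eqref{eq:rows} shows that line 5 is a $\frac14$-contraction of this box in the metric $\|\ln x-\ln x'\|_\infty$. The computed $\ln x_p$ is thus within $2\zeta$ of the exact one. The computed and exact runs can be coupled to agree except with probability $O(TJn\zeta)+e^{-2b^2}$. For a suitable inverse polynomial $\zeta$, this is at most $1/(2n)$. All outputs have values in an interval of length $\Gamma(f)$, so the average of $O(n^2)$ runs is within $\Gamma(f)/n$ of $\Phi_\varepsilon(f)$ with probability at least $2/3$. This proves Theorem~\ref{thm:upper}. \qed

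\subsection{Full Proof of the Discount Threshold}\label{app:threshold}

Let $\gamma_0=C'\ln n/k$, where $C'$ is large in terms of $\alpha$ and the exponent of the query bound. Since $n\ge k^{46}$, we have $\rho=O(\log n)$. The assumption $\gamma_0<\gamma<1$ then ensures $\rho\le\alpha k/20$. Theorem~\ref{thm:lower} supplies $f,g$ with
\[
d:=\Phi(f)-\Phi(g)=\Omega(k),\qquad 2\|f-g\|_\infty\le\gamma_0d .
\]

\paragraph{Part (a).}
Take arms that are active at the next step exactly when they are selected, and no edges. Then $Q_V(s,A)=R(s)+\gamma V(A)$ with $R(\varnothing)=0$. For $V=f/\gamma$ and $W=g/\gamma$, the two updates differ by $d$ at the state $\varnothing$, whereas $\|V-W\|_\infty\le\gamma_0d/\gamma$.

\paragraph{Parts (b) and (c).}
Let $\mu=(\Phi(f)+\Phi(g))/2$. For a sign $\chi\in\{\pm1\}$ and a number $a\ge\|f-g\|_\infty/\gamma$, define an MDP with two states. In either state, action $A$ earns
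\[
R(A)=\frac{f(A)+g(A)}2-\gamma\mu\in[-k,k],
\]
and the state stays the same with probability
\[
\frac12+\chi\,\frac{f(A)-g(A)}{2\gamma a}\in[0,1].
\]
Suppose that $V$ equals $\mu+a/2$ in one state, called high, and $\mu-a/2$ in the other, called low. Then
\[
Q_V(\text{high},\cdot)=\frac{f+g}2+\chi\,\frac{f-g}2,\qquad Q_V(\text{low},\cdot)=\frac{f+g}2-\chi\,\frac{f-g}2 .
\]
These are $f$ and $g$ in some order, so $V$ is admissible.

For (b), take $\chi=1$ and $a=d$. The update returns $\Phi(f)=\mu+d/2$ in the high state and $\Phi(g)=\mu-d/2$ in the low state. Either choice of high state gives a fixed point, and the two fixed points are at distance $d$.

For (c), take $\chi=-1$ and $a=\eta d/(2-\eta)$. This is allowed because $\gamma a\ge\gamma_0d/2$. One step sends the high value to
\[
\mu+(1-\eta)\frac a2-\eta\frac d2=\mu-\frac a2 ,
\]
and likewise sends the low value to $\mu+a/2$. The two values are exchanged at every step.

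\paragraph{Converse.}
Take $\Phi_\varepsilon$ with $1-1/e-4\varepsilon\ge\alpha$, and let $\gamma_1=1/(2\Lip(\Phi_\varepsilon))$. For admissible $V,W$ we have $\|Q_V(s,\cdot)-Q_W(s,\cdot)\|_\infty\le\gamma\|V-W\|_\infty$ in every state. If $\gamma\le\gamma_1$, a step of value iteration therefore multiplies $\|V-W\|_\infty$ by at most $1-\eta/2$. Applying this to consecutive iterates gives geometric convergence. Applying it to two admissible orbits shows that their limits agree. \qed

\end{document}
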